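\documentclass{llncs}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{zproof}{\begin{proof}}{\hfill$\Box$\end{proof}}
\newcommand{\infest}{\mathbin{|\kern -.47em\sim}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Dec}{\mathit{Dec}}
\newcommand{\St}{\mathit{St}}
\newcommand{\Sat}{\mathit{Sat}}
\newcommand{\QHT}{\mathbf{QHT}}

\begin{document}
\title{Interpolation in Equilibrium Logic and Answer Set Programming: a Trichotomy for the First-Order Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Interpolation is known to hold in equilibrium logic when the equilibrium models of the premise are definable in the underlying monotonic logic. We determine what happens in the first-order case, over arbitrary domains, when this hypothesis is dropped. For open-world inference, every sentence that has an equilibrium model is of one of three types. Either its equilibrium models are first-order definable and all its consequences have first-order interpolants; or first-order interpolants can fail to exist but countable disjunctions of first-order sentences suffice; or, once a fixed finite set of choice rules and constraints has been added, no computable ordinal bounds the quantifier rank that interpolants need. For finite non-ground programs, with disjunction, negation in the head and function symbols allowed, the type is determined by the sizes of derivations, and hyperarithmetic interpolants always exist. We also classify the entailment problem of every such program that has an equilibrium model. Exactly six complexities occur, from decidable to $\Pi^1_1$-complete, and the problem is recursively enumerable if and only if the program has first-order interpolants.
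\end{abstract}

\section{Introduction}

An interpolation theorem says that whatever one part of a specification tells us about another can be stated in the vocabulary they share. Gabbay, Pearce and Valverde~\cite{GPV10} raised the question of whether this is so for \emph{equilibrium logic}, and hence for Answer Set Programming (ASP). Let $\infest$ be a non-monotonic inference relation built on a monotonic one, $\vdash$. Given $\alpha \infest \beta$, they ask for a formula $\gamma$ in the common language of $\alpha$ and $\beta$ with
\begin{equation}\label{eq:strong}
\alpha \infest \gamma \quad\text{and}\quad \gamma \vdash \beta ,
\end{equation}
or, more weakly, with
\begin{equation}\label{eq:weak}
\alpha \infest \gamma \quad\text{and}\quad \gamma \infest \beta .
\end{equation}
Equilibrium inference has an open-world reading, $\infest_{ow}$, which leaves the new symbols of a query unconstrained, and a closed-world reading, $\infest_{cw}$, which makes new predicates false. In the propositional case (\ref{eq:strong}) holds for the first and (\ref{eq:weak}) for the second~\cite{GPV10}.

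The proof defines the equilibrium models of $\alpha$ by a formula and then uses monotonic interpolation. In~\cite{GPV11} it is carried over to those first-order sentences whose equilibrium models are first-order definable. That hypothesis excludes some of the most familiar uses of recursion, such as reachability in a graph supplied as input. Three questions therefore arise. Is definability needed for (\ref{eq:strong}), or only for this proof of it? If it is needed, what kind of interpolant do the remaining programs have? And how much harder does it become to reason from them?

\subsection{Scope of the paper}

We answer these questions for quantified equilibrium logic over arbitrary domains, which is the setting of~\cite{GPV11}. Premises are assumed to be \emph{coherent}, ie to have an equilibrium model. Queries are first-order sentences and may contain new symbols.

The main result, Theorem~\ref{thm:main}, is a trichotomy for open-world inference from an arbitrary coherent sentence $\alpha$. If the equilibrium models of $\alpha$ are first-order definable, and only then, all consequences have first-order interpolants. If these models are closed under elementary equivalence, and only then, countable disjunctions of first-order sentences suffice. After this there is a wide gap. In every other case a single extension of $\alpha$ by choice rules and constraints has consequences whose interpolants, if they exist at all, exceed any given computable ordinal in quantifier rank. We also show that the weak form (\ref{eq:weak}) is equivalent to definability, on either reading of $\infest$, if it is required to survive the addition of constraints and function symbols are admitted (Theorem~\ref{thm:weak}).

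For finite programs the picture is complete. The three types correspond to derivations having a common bound on their size, a bound in each equilibrium model separately, or no bound in some equilibrium model. Every consequence of a program has a hyperarithmetic interpolant, which matches the lower bound (Theorem~\ref{thm:programs}). The same analysis locates the entailment problem of each individual program in one of six complexity classes (Theorem~\ref{thm:degrees}). In particular a coherent program has first-order interpolants exactly when its consequences admit a complete proof procedure.

The tools come from classical and abstract model theory, and we credit them in Section~\ref{sec:related}. We make no claims about entailment restricted to finite or to Herbrand structures.

\section{Logical Preliminaries}

A \emph{language} is a finite set of predicate and function symbols, constants being functions of arity $0$. Equality and $\bot$ are logical symbols, and $\neg\varphi$ abbreviates $\varphi\to\bot$. We write $\Lg(\varphi)$ for the set of symbols occurring in $\varphi$. Sentences are first-order unless we say otherwise. \emph{Infinitary} formulas may in addition contain conjunctions and disjunctions of arbitrary sets of formulas. The \emph{rank} of a formula is its ordinal quantifier depth: each quantifier adds one, and connectives take suprema. The \emph{hyperarithmetic} sentences are the infinitary sentences belonging to the least admissible set that contains $\omega$. Their ranks are computable ordinals. Any sentence built by finitely many connectives and quantifiers from computable disjunctions of first-order formulas is among them.

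We use two classical interpolation theorems.

\begin{proposition}[Craig~\cite{Cr57}, Barwise~\cite{Ba69}]\label{prop:craig}
Suppose that $\varphi$ classically entails $\psi$. If both sentences are first-order, there is a first-order $\gamma$ with $\Lg(\gamma)\subseteq\Lg(\varphi)\cap\Lg(\psi)$ such that $\varphi$ entails $\gamma$ and $\gamma$ entails $\psi$. The same holds with `hyperarithmetic' in place of `first-order'.
\end{proposition}

When speaking of partial isomorphisms between two structures $M$ and $B$, we replace their functions by their graphs. We write $M\equiv_n B$ if the resulting relational structures agree on sentences of rank at most $n$. The relation $\equiv_n$ has finitely many classes, each of them first-order definable. Say that a partial isomorphism $f$ \emph{extends into} a family $I$ if every element of $M$ is in the domain, and every element of $B$ in the range, of some extension of $f$ belonging to $I$. The following facts are due to Fra\"{\i}ss\'e, Ehrenfeucht and Karp; see~\cite{Ka65,Ho93}.

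\begin{proposition}\label{prop:karp}
Let $M$ and $B$ be structures for the same language.
\begin{enumerate}
\item Let $J_0$ be the set of finite partial isomorphisms from $M$ to $B$, and $J_{n+1}$ the set of those that extend into $J_n$. Then $M\equiv_n B$ iff the empty map is in $J_n$.
\item If there is a non-empty family $I$ of partial isomorphisms, each of which extends into $I$, then $M$ and $B$ agree on all infinitary sentences.
\item Suppose the language is relational and there are non-empty families $I_\zeta$ of partial isomorphisms, for $\zeta\le\xi$, such that each member of $I_\zeta$ extends into $I_{\zeta'}$ whenever $\zeta'<\zeta$. Then $M$ and $B$ agree on infinitary sentences of rank at most $\xi$.
\end{enumerate}
\end{proposition}

\subsection{Review of the Quantified Logic of Here-and-There}

Let $\QHT$ be the quantified logic of here-and-there with static domains and decidable equality~\cite{LPV07}. For a classical structure $M$, let $\At(M)$ be the set of atoms $p(\mathbf{a})$ true in $M$, where $\mathbf{a}$ is a tuple of elements. A $\QHT$-structure is a pair $\langle H,M\rangle$ with $H\subseteq\At(M)$. It satisfies an atom if that atom is in $H$, and an equation if $M$ does. Conjunctions, disjunctions (finite or not) and quantifiers are read in the usual way, and
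\[
\langle H,M\rangle\models\varphi\to\psi \quad\text{iff}\quad M\models\varphi\to\psi \ \text{ and }\ \bigl(\langle H,M\rangle\not\models\varphi \text{ or } \langle H,M\rangle\models\psi\bigr).
\]
Whatever holds in $\langle H,M\rangle$ holds in $M$. Hence $\langle H,M\rangle\models\neg\varphi$ iff $M\not\models\varphi$. The \emph{total} structure $\langle\At(M),M\rangle$ satisfies the same formulas as $M$ and is identified with it. We write $\gamma\vdash\beta$ if every $\QHT$-model of $\gamma$ satisfies $\beta$. For first-order sentences this coincides with derivability~\cite{LPV07}.

There is a standard translation into classical logic~\cite{FLL11}. Take a fresh predicate $p'$ for each predicate $p$. Put $p(\mathbf{t})^*=p(\mathbf{t})\land p'(\mathbf{t})$ and $(\varphi\to\psi)^*=(\varphi^*\to\psi^*)\land(\varphi\to\psi)$. Let $*$ fix equations and $\bot$, and commute with the other operations. An expansion of $M$ to the primed predicates determines the set $H$ of atoms $p(\mathbf{a})$ for which both $p(\mathbf{a})$ and $p'(\mathbf{a})$ hold. Every $H\subseteq\At(M)$ arises in this way, and the expansion satisfies $\varphi^*$ iff $\langle H,M\rangle\models\varphi$.

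For a language $\sigma$, let $\Dec(\sigma)$ be the conjunction of the \emph{choice rules} $\forall\mathbf{x}(p(\mathbf{x})\lor\neg p(\mathbf{x}))$ for the predicates $p\in\sigma$. It holds in $\langle H,M\rangle$ iff $H$ contains all the true $\sigma$-atoms.

\subsection{Equilibrium Logic}

\begin{definition}
An $\Lg(\alpha)$-structure $M$ is an \emph{equilibrium model} of a sentence $\alpha$ if $M\models\alpha$ and there is no $H\subsetneq\At(M)$ with $\langle H,M\rangle\models\alpha$. The class of these models is denoted by $E(\alpha)$, and $\alpha$ is \emph{coherent} if $E(\alpha)\ne\emptyset$.
\end{definition}

Thus $M\in E(\alpha)$ iff \emph{every} expansion of $M$ to the primed predicates satisfies the classical sentence
\begin{equation}\label{eq:eta}
\eta_\alpha \;=\; \alpha\land\Bigl(\alpha^*\to\bigwedge_{p\in\Lg(\alpha)}\forall\mathbf{x}\,(p(\mathbf{x})\to p'(\mathbf{x}))\Bigr).
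\end{equation}
By the L\"owenheim--Skolem theorem, applied to an expansion that falsifies $\eta_\alpha$, every structure outside $E(\alpha)$ is elementarily equivalent to a countable structure outside $E(\alpha)$.

\begin{definition}[\cite{GPV10,GPV11}]
Let $\alpha$ be coherent. We write $\alpha\infest_{ow}\beta$ if $\beta$ holds in every $\QHT$-structure whose $\Lg(\alpha)$-reduct is total and belongs to $E(\alpha)$. We write $\alpha\infest_{cw}\beta$ if $\beta$ holds in those of these structures in which the predicates outside $\Lg(\alpha)$ are empty.
\end{definition}

For an incoherent premise both relations are by convention the monotonic one, for which interpolation is known~\cite{GPV11}. So we consider coherent premises only.

\begin{definition}
A \emph{consequence} of $\alpha$ is a first-order sentence $\beta$ with $\alpha\infest_{ow}\beta$. An \emph{interpolant} for $(\alpha,\beta)$ is a sentence $\gamma$, possibly infinitary, such that $\Lg(\gamma)\subseteq\Lg(\alpha)\cap\Lg(\beta)$, $\alpha\infest_{ow}\gamma$ and $\gamma\vdash\beta$. We say that $\alpha$ \emph{has first-order interpolants} if each of its consequences has one.

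For either reading of $\infest$, we say that $\alpha$ has \emph{$(\infest,\infest)$-interpolation} if, whenever $\beta$ is first-order and $\alpha\infest\beta$, some first-order $\gamma$ with $\Lg(\gamma)\subseteq\Lg(\alpha)\cap\Lg(\beta)$ satisfies (\ref{eq:weak}).
\end{definition}

A sentence is seldom used in isolation. The mildest way of placing it in a context is to add freely chosen symbols and to filter the result by constraints.

\begin{definition}
A \emph{constraint} is a sentence $\forall\mathbf{x}\neg\chi$ with $\chi$ quantifier-free. A \emph{constrained extension} of $\alpha$ is the conjunction of $\alpha$, finitely many constraints (possibly none), and the choice rules for the predicates that occur in these constraints but not in $\alpha$.
\end{definition}

\begin{lemma}\label{lem:ext}
The equilibrium models of a constrained extension of $\alpha$ are the expansions of members of $E(\alpha)$ that satisfy the constraints. For every sentence $\theta$ there is a constrained extension whose equilibrium models, reduced to $\Lg(\alpha)\cup\Lg(\theta)$, are the expansions of members of $E(\alpha)$ that satisfy $\theta$.
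\end{lemma}
\begin{zproof}
A pair $\langle H,M\rangle$ satisfies the extension iff $M$ satisfies the constraints, $H$ contains all true atoms of the new predicates, and the $\Lg(\alpha)$-reduct of $\langle H,M\rangle$ satisfies $\alpha$. This gives the first claim. For the second, write a Skolem normal form of $\theta$ as a constraint.
\end{zproof}

\section{Interpolation in Quantified Equilibrium Logic}\label{sec:main}

Throughout this section $\alpha$ is a coherent sentence.

\begin{definition}
The sentence $\alpha$ is of \emph{type I} if $E(\alpha)$ is the class of classical models of a first-order sentence. It is of \emph{type II} if it is not of type I but $E(\alpha)$ is closed under elementary equivalence. Otherwise it is of \emph{type III}.
\end{definition}

We begin by reducing interpolation to a classical problem.

\begin{lemma}\label{lem:classical}
Let $\beta$ be a sentence and $\sigma=\Lg(\alpha)\cap\Lg(\beta)$. Obtain $\beta^\circ$ from $\beta^*$ by replacing $p'$ with $p$ for each $p\in\sigma$.
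\begin{enumerate}
\item $\alpha\infest_{ow}\beta$ iff all classical expansions of members of $E(\alpha)$ satisfy $\beta^\circ$.
\item If a possibly infinitary $\sigma$-sentence $\gamma$ is true in all members of $E(\alpha)$ and classically entails $\beta^\circ$, then $\Dec(\sigma)\land\gamma$ is an interpolant for $(\alpha,\beta)$.
\item $\alpha\infest_{ow}\neg\neg\psi$ iff all classical expansions of members of $E(\alpha)$ satisfy $\psi$. Any interpolant for $(\alpha,\neg\neg\psi)$ is true in all members of $E(\alpha)$ and classically entails $\psi$.
\end{enumerate}
\end{lemma}
\begin{zproof}
If $H$ contains all true $\sigma$-atoms, then $\langle H,M\rangle\models\beta$ iff the expansion of $M$ that codes $H$ satisfies $\beta^\circ$. This gives (1). For (2), let $\langle H,M\rangle\models\Dec(\sigma)\land\gamma$. Then $H$ contains all true $\sigma$-atoms and $M\models\gamma$. So the coding expansion satisfies $\beta^\circ$, and $\langle H,M\rangle\models\beta$. Also $\alpha\infest_{ow}\Dec(\sigma)\land\gamma$, since equilibrium models are total. Claim (3) holds because $\langle H,M\rangle\models\neg\neg\psi$ iff $M\models\psi$.
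\end{zproof}

The next observation shows that definability cannot be avoided, whatever the language of the interpolants.

\begin{lemma}\label{lem:test}
The sentence $\neg\neg\eta_\alpha$ is a consequence of $\alpha$, and the classical $\Lg(\alpha)$-models of any interpolant for $(\alpha,\neg\neg\eta_\alpha)$ are exactly the members of $E(\alpha)$.
\end{lemma}
\begin{zproof}
By Lemma~\ref{lem:classical}(3) it is a consequence, and an interpolant $\gamma$ is true throughout $E(\alpha)$ and classically entails $\eta_\alpha$. No primed predicate occurs in $\gamma$. So if $M\models\gamma$, then every expansion of $M$ satisfies $\eta_\alpha$, and $M\in E(\alpha)$.
\end{zproof}

The gap above type II comes from the following fact. If an equilibrium model closely resembles a structure that is not in equilibrium, then the resemblance can be used to certify that certain numbers are finite. Let $\mathsf{Q}$ denote Robinson's arithmetic. An element of a model of $\mathsf{Q}$ is \emph{standard} if it is the value of a numeral.

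\begin{lemma}\label{lem:measure}
Suppose that $E(\alpha)$ is closed under agreement on all infinitary sentences. There is a sentence $\theta$, whose new symbols include $0,S,+,\times$ and unary predicates $N$ and $\St$, with the following properties.
\begin{enumerate}
\item In any expansion of a member of $E(\alpha)$ that satisfies $\theta$, the set $N$ is a model of $\mathsf{Q}$ and $\St$ consists of standard elements of $N$.
\item Let $M\in E(\alpha)$ be infinite and let $B\notin E(\alpha)$ be a countable $\Lg(\alpha)$-structure. Then $M$ has an expansion satisfying $\theta$ in which $N$ is the standard model and $\St=\{n : M\equiv_n B\}$.
\end{enumerate}
\end{lemma}
\begin{zproof}
We use further predicates $U(x)$, $C(c,u)$ and $F(c,x,y)$, and a fresh copy of $\Lg(\eta_\alpha)$. In a structure for all these symbols, write $M$ for the $\Lg(\alpha)$-reduct and $F_c$ for $\{(x,y):F(c,x,y)\}$. Let $\theta$ say:
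\begin{enumerate}
\item[(a)] $N$ is closed under the arithmetical operations and satisfies $\mathsf{Q}$, and $\St\subseteq N$.
\item[(b)] $U$ is non-empty and closed under the copied functions, and the copied symbols make $U$ a model of $\neg\eta_\alpha$. Write $B$ for the $\Lg(\alpha)$-reduct of this model.
\item[(c)] If $C(c,u)$, then $F_c$ is a partial isomorphism from $M$ to $B$.
\item[(d)] For every $u\in\St$ there is a $c$ with $C(c,u)$.
\item[(e)] If $u\in N$ and $C(c,Su)$, then $F_c$ extends into $\{F_d : C(d,u)\}$.
\end{enumerate}
These are first-order conditions, since the language is finite.

For (1), suppose that $M\in E(\alpha)$ and that some element of $\St$ is non-standard. Let $I$ consist of the maps $F_c$ such that $C(c,v)$ for some non-standard $v\in N$. By (d), $I$ is non-empty. In a model of $\mathsf{Q}$ every non-standard element is the successor of a non-standard element. So by (e) each member of $I$ extends into $I$. By Proposition~\ref{prop:karp}(2) and the hypothesis, $B\in E(\alpha)$. This contradicts (b).

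For (2), place the standard model on a countable subset $N$ of $M$. On a subset $U$, place a copy of an expansion of $B$ that falsifies $\eta_\alpha$. There are at most $|M|$ finite partial isomorphisms from $M$ to $B$, so we can represent them as $F_c$ for distinct elements $c$. For these $c$, let $C(c,n)$ hold iff $F_c\in J_n$; let $C$ be false otherwise. Conditions (a)--(c) and (e) hold by construction, and (d) follows from Proposition~\ref{prop:karp}(1).
\end{zproof}

We also need a version of the familiar fact that well-foundedness is invisible to sentences of bounded rank. Fix an ordinal $\xi>0$ and put $\lambda=\omega\cdot\xi$. Let $D_\xi$ be the tree whose root has label $\lambda$ and in which a node with label $\mu$ has $\omega$ children of each label $\nu<\mu$. Define $D'_\xi$ in the same way, except that a node with label $\lambda$ also has $\omega$ children with label $\lambda$. We regard both as structures with the single relation `$x$ is a child of $y$', written $x\prec y$; the labels are not part of the structure. Then $D_\xi$ is well-founded and $D'_\xi$ is not. If $\xi$ is computable, then $D_\xi$ has a computable copy with domain $\mathbb{N}$.

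\begin{lemma}\label{lem:trees}
$D_\xi$ and $D'_\xi$ agree on infinitary sentences of rank at most $\xi$. This remains true if the same set of isolated points is added to both, with a unary predicate marking the same subset of these points.
\end{lemma}
\begin{zproof}
For $\zeta\le\xi$, let $I_\zeta$ consist of the isomorphisms between finite subtrees containing the roots such that the labels of corresponding nodes are either equal or both at least $\omega\cdot\zeta$. The map between the roots lies in every $I_\zeta$.

Let $f\in I_\zeta$ and $\zeta'<\zeta$, and take an unmatched node in either tree. Let $a_0$ be its nearest matched ancestor and $b_0$ the partner of $a_0$. Let $\mu_1,\dots,\mu_k$ be the labels on the path leading from $a_0$ (excluded) to the node. We choose a path of $k$ unmatched nodes below $b_0$. Any admissible sequence of labels can be realised by such a path, because each admissible label is carried by infinitely many children.

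If the label of $a_0$ is less than $\omega\cdot\zeta$, then it is less than $\lambda$ and $b_0$ has the same label, so we can use $\mu_1,\dots,\mu_k$. Otherwise the label of $b_0$ is at least $\omega\cdot\zeta\ge\omega\cdot\zeta'+\omega$. Let $\mu_1,\dots,\mu_j$ be the labels on the path that are at least $\omega\cdot\zeta'$, where possibly $j=0$. We use the strictly decreasing sequence
\[
\omega\cdot\zeta'+(j-1),\ \dots,\ \omega\cdot\zeta',\ \mu_{j+1},\ \dots,\ \mu_k .
\]
In both cases, matching the two paths extends $f$ to a member of $I_{\zeta'}$. Now apply Proposition~\ref{prop:karp}(3). For the last claim, extend each map by the identity on the added points.
\end{zproof}

\begin{theorem}[Trichotomy]\label{thm:main}
Let $\alpha$ be a coherent sentence.
\begin{enumerate}
\item If $\alpha$ is of type I, then $\alpha$ and all its coherent constrained extensions have first-order interpolants.
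\item If $\alpha$ is of type II, then some consequence of $\alpha$ has no first-order interpolant. But every consequence of $\alpha$, or of a coherent constrained extension, has an interpolant that is a countable disjunction of first-order sentences.
\item If $\alpha$ is of type III, then some consequence of $\alpha$ has no interpolant that is an infinitary Boolean combination of first-order sentences. Moreover there is a coherent constrained extension $\alpha^+$ such that, for every computable ordinal $\xi$, some consequence of $\alpha^+$ has no interpolant of rank at most $\xi$.
\end{enumerate}
\end{theorem}
\begin{zproof}
By Lemma~\ref{lem:ext}, both definability of $E(\alpha)$ and its closure under elementary equivalence pass to constrained extensions. So it is enough to prove the positive claims for $\alpha$ itself. Let $\beta$ be a consequence, and let $\sigma$ and $\beta^\circ$ be as in Lemma~\ref{lem:classical}.

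(1) If the $\Lg(\alpha)$-sentence $\alpha'$ defines $E(\alpha)$, then it classically entails $\beta^\circ$. A Craig interpolant $\gamma$ for this entailment is a $\sigma$-sentence, and Lemma~\ref{lem:classical}(2) applies.

(2) The first claim follows from Lemma~\ref{lem:test}. Let $M\in E(\alpha)$. All models of the complete theory of $M$ lie in $E(\alpha)$, so this theory entails $\eta_\alpha$. By compactness a single $\Lg(\alpha)$-sentence true in $M$ entails $\eta_\alpha$, and all models of that sentence lie in $E(\alpha)$. Hence $E(\alpha)$ is defined by a countable disjunction $\bigvee_i\alpha_i$ of first-order sentences. Each $\alpha_i$ entails $\beta^\circ$; let $\gamma_i$ be a Craig interpolant. Lemma~\ref{lem:classical}(2) applies to $\bigvee_i\gamma_i$ and yields the interpolant $\bigvee_i(\Dec(\sigma)\land\gamma_i)$.

(3) The first claim again follows from Lemma~\ref{lem:test}. If $E(\alpha)$ is not closed under agreement on infinitary sentences, the same lemma shows that $(\alpha,\neg\neg\eta_\alpha)$ has no interpolant at all, and we take $\alpha^+=\alpha$.

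Otherwise let $\theta$ be given by Lemma~\ref{lem:measure}. Fix an arithmetical formula $w(e,u,v)$ defining in $\mathbb{N}$ the $e$-th recursively enumerable binary relation $W_e$. Take a new constant $k$ and new predicates $P$ and $\prec$. Let $\theta^+$ be the conjunction of $\theta$ with sentences saying that $\St=N$, that $k\in N$, and that
\[
P=\{u\in N: u<k\},\qquad {\prec}=\{(k+u,k+v): u,v\in N \text{ and } N\models w(k,u,v)\}.
\]
Let $\alpha^+$ be the constrained extension that Lemma~\ref{lem:ext} provides for $\theta^+$. In each of its equilibrium models $N$ is the standard model, by Lemma~\ref{lem:measure}(1).

Since $\alpha$ is of type III, there are elementarily equivalent structures $M\in E(\alpha)$ and $B\notin E(\alpha)$. They are not isomorphic, so they are infinite, and we may take $B$ to be countable. By Lemma~\ref{lem:measure}(2), $M$ expands to a model of $\theta$ with $\St=N$. Hence for every $e$ there is an equilibrium model of $\alpha^+$ in which $k=e$. In particular $\alpha^+$ is coherent.

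Now let $\xi>0$ be computable, and choose $e$ with $(\mathbb{N},W_e)\cong D_\xi$. With a new unary predicate $R$, put
\[
\psi_e \;=\; \bigl(|P|=e\land\exists x R(x)\bigr)\to\exists x\bigl(R(x)\land\forall y(y\prec x\to\neg R(y))\bigr).
\]
In an equilibrium model of $\alpha^+$, $|P|=e$ implies $k=e$, and then $\prec$ is well-founded. So $\neg\neg\psi_e$ is a consequence of $\alpha^+$. The shared language is $\{P,\prec\}$.

Let $\gamma$ be an interpolant for $(\alpha^+,\neg\neg\psi_e)$. It is true in the $\{P,\prec\}$-reduct $A$ of an equilibrium model with $k=e$. This reduct consists of a copy of $D_\xi$ together with isolated points, $e$ of which form $P$. Obtain $A'$ from $A$ by replacing $D_\xi$ with $D'_\xi$. Interpreting $R$ as an infinite branch falsifies $\psi_e$ in $A'$. Since $\gamma$ classically entails $\psi_e$, it is false in $A'$. By Lemma~\ref{lem:trees} the rank of $\gamma$ exceeds $\xi$.
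\end{zproof}

Part (1) is essentially the theorem of~\cite{GPV11}, and parts (2) and (3) contain its converse. One might hope to escape the converse by passing to the weak form (\ref{eq:weak}), where the interpolant can itself make use of minimisation. This does not help once constraints with function symbols may be added.

\begin{theorem}\label{thm:weak}
For a coherent sentence $\alpha$ the following are equivalent, where constraints and queries may contain new function symbols.
\begin{enumerate}
\item $\alpha$ is of type I.
\item $\alpha$ has first-order interpolants.
\item Every coherent constrained extension of $\alpha$ has $(\infest_{ow},\infest_{ow})$-interpolation.
\item Every coherent constrained extension of $\alpha$ has $(\infest_{cw},\infest_{cw})$-interpolation.
\end{enumerate}
\end{theorem}
\begin{zproof}
Theorem~\ref{thm:main} gives the equivalence of (1) and (2), and shows that (1) implies (3), since $\gamma\vdash\beta$ implies $\gamma\infest_{ow}\beta$.

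To derive (4) from (1), it is again enough to treat $\alpha$ itself. Let $\alpha'$ define $E(\alpha)$ and suppose $\alpha\infest_{cw}\beta$. Obtain $\beta_\bot$ from $\beta$ by putting $\bot$ for each atom whose predicate is outside $\Lg(\alpha)$. Then $\alpha'$ classically entails $\beta_\bot$. Let $\gamma$ be a Craig interpolant and $\sigma=\Lg(\alpha)\cap\Lg(\beta)$. The sentence $\Dec(\sigma)\land\gamma$ is true in $E(\alpha)$, and all its classical models are equilibrium models, so it is coherent. Any expansion of such a model in which the predicates outside $\sigma$ are empty satisfies $\beta_\bot$, and therefore $\beta$.

Finally assume (3) or (4). Up to isomorphism there are finitely many one-element $\Lg(\alpha)$-structures, each of them definable. So it suffices to find a sentence whose models lie in $E(\alpha)$ and include all members of $E(\alpha)$ with at least two elements. We may suppose that there are such members.

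For each predicate $q$ of $\eta_\alpha$, primed or not, take new function symbols $f_q$ and $g_q$. Obtain $\beta$ from $\eta_\alpha$ by replacing each $q(\mathbf{t})$ with $f_q(\mathbf{t})=g_q(\mathbf{t})$. With new constants $c_0,c_1$, let
\[
\kappa \;=\; c_0\ne c_1\land\bigwedge_{p\in\Lg(\alpha)}\forall\mathbf{x}\,\bigl(p(\mathbf{x})\leftrightarrow f_p(\mathbf{x})=g_p(\mathbf{x})\bigr).
\]
Writing $\kappa$ as a set of constraints gives a coherent constrained extension $\alpha^+$. As $\beta$ contains no predicates, $\alpha^+\infest\beta$ on both readings. Let $\gamma$ satisfy (\ref{eq:weak}) for $(\alpha^+,\beta)$. Then $\gamma$ is true in $E(\alpha^+)$ and has no predicates. So it is coherent, all its models are equilibrium models, and it classically entails $\beta$.

It follows that $\kappa\land\gamma$ classically entails $\eta_\alpha$. Indeed, the symbols $f_{p'}$ and $g_{p'}$ do not occur in $\kappa\land\gamma$, and on a domain with at least two elements they can be chosen to code any interpretation of the primed predicates. A Craig interpolant for this entailment is an $\Lg(\alpha)$-sentence whose models lie in $E(\alpha)$. It is true in every member of $E(\alpha)$ with at least two elements, because each such member expands to a model of $\kappa\land\gamma$.
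\end{zproof}

\section{Interpolation in Answer Set Semantics}\label{sec:asp}

By a \emph{program} we mean a sentence $\Pi=\forall\mathbf{x}\,\varphi(\mathbf{x})$ with $\varphi$ quantifier-free. This covers every finite set of non-ground rules
\[
L_1\land\dots\land L_m\to K_1\lor\dots\lor K_k
\]
in which the $L_i$ and $K_j$ are atoms, equations or their negations. Function symbols are allowed, safety is not assumed, and input predicates are declared by choice rules. A constrained extension of a program is again a program, once the quantifiers are moved to the front. The equilibrium models of a program are its stable models in the sense of~\cite{FLL11}.

For programs the three types have a concrete meaning.

\begin{definition}
Let $M\models\Pi$ and $A\in\At(M)$. A \emph{derivation} of $A$ in $M$ is a finite set $X$ of tuples with the following property: every $H\subseteq\At(M)$ such that $\langle H,M\rangle\models\varphi(\mathbf{a})$ for all $\mathbf{a}\in X$ contains $A$. A number $n\ge1$ is a \emph{bound} for $M$ if every true atom has a derivation of size at most $n$. The program $\Pi$ is \emph{bounded} if its equilibrium models have a common bound, and \emph{locally bounded} if each of them has a bound.
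\end{definition}

In other words, a derivation is a finite set of ground instances whose reducts entail the atom. Whether $\{\mathbf{a}_1,\dots,\mathbf{a}_n\}$ is a derivation of $p(\mathbf{b})$ depends only on the truth values of the atomic formulas in $\varphi(\mathbf{a}_1),\dots,\varphi(\mathbf{a}_n),p(\mathbf{b})$ and on which of their terms are equal. So from $n$ we can compute an existential formula $d_{p,n}(\mathbf{y})$ saying that $p(\mathbf{y})$ has a derivation of size at most $n$. Put
\[
\delta_n=\Pi\land\bigwedge_p\forall\mathbf{y}\bigl(p(\mathbf{y})\to d_{p,n}(\mathbf{y})\bigr),
\qquad
\delta_\omega=\Pi\land\bigwedge_p\forall\mathbf{y}\Bigl(p(\mathbf{y})\to\bigvee_{n} d_{p,n}(\mathbf{y})\Bigr),
\]
where $p$ ranges over the predicates of $\Pi$. Both sentences are read classically.

\begin{lemma}\label{lem:deriv}
Let $\Pi$ be a program.
\begin{enumerate}
\item The hyperarithmetic sentence $\delta_\omega$ defines $E(\Pi)$. In particular every model of any $\delta_n$ is in $E(\Pi)$.
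\item If all models of a set $\Sigma$ of first-order $\Lg(\Pi)$-sentences are in $E(\Pi)$, then $\Sigma$ classically entails some $\delta_n$.
\end{enumerate}
\end{lemma}
\begin{zproof}
(1) Let $M\models\Pi$. If every true atom has a derivation, then $\langle H,M\rangle\models\Pi$ forces $H=\At(M)$. Conversely, suppose that the true atom $A$ has no derivation. For each $\mathbf{a}$, the condition $\langle H,M\rangle\models\varphi(\mathbf{a})$ on $H$ involves only finitely many atoms. Any finitely many of these conditions can be met by an $H$ that omits $A$. By propositional compactness they can all be met by such an $H$. Hence $M\notin E(\Pi)$.

(2) For each predicate $p$, take new constants $\mathbf{c}$. By (1), the set $\Sigma\cup\{p(\mathbf{c})\}\cup\{\neg d_{p,n}(\mathbf{c}):n\ge1\}$ has no model. By compactness $\Sigma$ entails $\forall\mathbf{y}(p(\mathbf{y})\to d_{p,n}(\mathbf{y}))$ for all sufficiently large $n$. There are finitely many predicates, and $\Sigma$ entails $\Pi$.
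\end{zproof}

\begin{theorem}\label{thm:programs}
Let $\Pi$ be a coherent program.
\begin{enumerate}
\item $\Pi$ is of type I iff it is bounded, of type II iff it is locally bounded but not bounded, and of type III iff it is not locally bounded.
\item If $\Pi$ is locally bounded, every consequence has an interpolant that is the disjunction of a computable sequence of first-order sentences.
\item In all cases, every consequence of $\Pi$ has a hyperarithmetic interpolant.
\end{enumerate}
\end{theorem}
\begin{zproof}
(1) If $n$ is a common bound, then $\delta_n$ defines $E(\Pi)$. If a sentence defines $E(\Pi)$, then Lemma~\ref{lem:deriv}(2) gives a common bound. If $\Pi$ is locally bounded, then $\bigvee_n\delta_n$ defines $E(\Pi)$, which is therefore closed under elementary equivalence. If $E(\Pi)$ is so closed, then Lemma~\ref{lem:deriv}(2), applied to the complete theory of $M\in E(\Pi)$, gives a bound for $M$.

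(2) Let $\beta$ be a consequence. Each $\delta_n$ entails $\beta^\circ$, and a Craig interpolant $\gamma_n$ can be found by searching through proofs. Conclude as in Theorem~\ref{thm:main}(2).

(3) The sentence $\delta_\omega$ classically entails $\beta^\circ$. Apply the hyperarithmetic case of Proposition~\ref{prop:craig} and then Lemma~\ref{lem:classical}(2).
\end{zproof}

Together with Theorem~\ref{thm:main}(3), this determines exactly the ranks required in the third case. As usual, $\omega_1^{CK}$ denotes the least non-computable ordinal.

\begin{corollary}
Every program that is not locally bounded has a coherent constrained extension $\Pi^+$ for which $\omega_1^{CK}$ is the least ordinal $\xi$ such that all consequences of $\Pi^+$ have interpolants of rank less than $\xi$.
\end{corollary}

\begin{example}\label{ex:programs}
The single fact $r(c)$ is of type I. The program
\[
\Pi_{\mathrm{reach}}:\qquad r(c),\qquad r(x)\to r(f(x))
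\]
is of type III, since $f$ may be the successor function on $\mathbb{N}$. The program
\[
\Pi_{\mathrm{path}}:\qquad r(c),\qquad r(x)\land x\ne d\to r(f(x)),\qquad \neg r(d)\to\bot
\]
is of type II. In its equilibrium models $r$ is a finite $f$-path from $c$ to $d$, and this path can have any length.
\end{example}

\subsection{Extending the theory language}

Theorem~\ref{thm:programs}(3) does not extend to arbitrary sentences. One universal quantifier in the body of a rule is enough to defeat it.

\begin{proposition}
There is a coherent sentence with a consequence that has no interpolant of any rank.
\end{proposition}
\begin{zproof}
Let $\alpha$ be the conjunction of the choice rule for $\prec$, the constraint $\forall x\neg\neg r(x)$, and
\[
\forall x\bigl(\forall y(y\prec x\to r(y))\to r(x)\bigr).
\]
A structure is in $E(\alpha)$ iff $r$ holds everywhere and no proper subset is closed under this induction step. The second condition says that $\prec$ is well-founded. By Lemma~\ref{lem:test}, an interpolant for $(\alpha,\neg\neg\eta_\alpha)$ would define well-foundedness once its $r$-atoms were replaced by $\neg\bot$. This contradicts Lemma~\ref{lem:trees}, which holds for all ordinals $\xi>0$.
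\end{zproof}

\section{Interpolation and the Complexity of Entailment}

Fix a coherent program $\Pi$. Its \emph{entailment problem} is to decide, given a first-order sentence $\beta$ in any language, whether $\Pi\infest\beta$. Since a query cannot enlarge the domain, the complexity of this problem depends also on whether the long derivations occur in finite or in infinite models. Completeness below refers to many-one reductions.

\begin{theorem}\label{thm:degrees}
Every coherent program $\Pi$ falls under exactly one of the following cases, and each case occurs. The stated complexity is that of the entailment problem, for $\infest_{ow}$ and $\infest_{cw}$ alike.
\begin{enumerate}
\item $\Pi$ is bounded and has no infinite equilibrium model: decidable.
\item $\Pi$ is bounded and has an infinite equilibrium model: $\Sigma^0_1$-complete.
\item $\Pi$ is not bounded and has no infinite equilibrium model: $\Pi^0_1$-complete.
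\item $\Pi$ is not bounded, and it has infinite equilibrium models, which have a common bound: complete for intersections of a $\Sigma^0_1$ set with a $\Pi^0_1$ set.
\item $\Pi$ is locally bounded, and its infinite equilibrium models have no common bound: $\Pi^0_2$-complete.
\item $\Pi$ is not locally bounded: $\Pi^1_1$-complete.
\end{enumerate}
\end{theorem}
\begin{zproof}
Every finite equilibrium model has a bound, so the cases are exclusive and exhaustive.

Let $\Sat$ be the set of sentences true in some classical expansion of a member of $E(\Pi)$. By Lemma~\ref{lem:classical}, open-world entailment is many-one equivalent to the complement of $\Sat$. The same is true of closed-world entailment. In one direction, $\Pi\infest_{cw}\beta$ iff $\neg\beta_\bot\notin\Sat$, with $\beta_\bot$ as in the proof of Theorem~\ref{thm:weak}. In the other, given $\psi$, first decide whether it holds in an expansion of a one-element equilibrium model, and if so output the query $\bot$. If not, obtain $\psi^f$ by replacing each atom $q(\mathbf{t})$, for $q\notin\Lg(\Pi)$, with $f_q(\mathbf{t})=g_q(\mathbf{t})$. Then $\psi\notin\Sat$ iff $\Pi\infest_{cw}\neg(\psi^f\land\exists x\exists y\,x\ne y)$. It therefore suffices to classify $\Sat$.

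We use two standard computable families of sentences, written in symbols outside $\Lg(\Pi)$. The sentence $\nu_e$ is the conjunction of $\mathsf{Q}$ with the statement that machine $e$ does not halt. It has models of every infinite cardinality if $e$ does not halt, and no model otherwise. The sentence $\tau_e$ comes from Trakhtenbrot's theorem, relativised to a unary predicate. It has models of all sufficiently large finite sizes if $e$ halts, and no finite model otherwise. Note also that it is decidable whether a given finite structure is in $E(\Pi)$.

\emph{Case 1.} Some $\delta_n$ defines $E(\Pi)$. By compactness its models have bounded finite size, so $\Sat$ is decided by a finite search.

\emph{Case 2.} For a common bound $n$, we have $\psi\in\Sat$ iff $\delta_n\land\psi$ is satisfiable. So $\Sat$ is $\Pi^0_1$. It is $\Pi^0_1$-hard because $\nu_e\in\Sat$ iff $e$ does not halt.

\emph{Case 3.} A search through finite structures shows that $\Sat$ is $\Sigma^0_1$. There are finitely many structures of each finite size and $\Pi$ is not bounded, so $\Pi$ has arbitrarily large finite equilibrium models. Hence $\tau_e\in\Sat$ iff $e$ halts.

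\emph{Case 4.} Let $n$ be a common bound for the infinite equilibrium models. Then $\psi\in\Sat$ iff $\delta_n\land\psi$ is satisfiable or $\psi$ holds in an expansion of a finite equilibrium model. So $\Sat$ is the union of a $\Pi^0_1$ set and a $\Sigma^0_1$ set. The equilibrium models that falsify $\delta_n$ are all finite, and there are arbitrarily large ones. Therefore
\[
\nu_d\lor(\neg\delta_n\land\tau_e)\in\Sat\quad\text{iff}\quad d\text{ does not halt or }e\text{ halts},
\]
and the right-hand side is complete for such unions.

In the remaining two cases we use the sentence $\theta$ of Lemma~\ref{lem:measure}. The hypothesis of that lemma holds by Lemma~\ref{lem:deriv}(1).

\emph{Case 5.} Here $\psi\in\Sat$ iff $\delta_n\land\psi$ is satisfiable for some $n$, so $\Sat$ is $\Sigma^0_2$.

For every $n$ there are an infinite $M\in E(\Pi)$ and a countable $B\notin E(\Pi)$ with $M\equiv_n B$. To see this, let $\chi$ be a sentence defining the union of the $\equiv_n$-classes of the infinite equilibrium models. If there were no such pair, all models of $\chi$ would be in $E(\Pi)$. By Lemma~\ref{lem:deriv}(2) the infinite equilibrium models would then have a common bound.

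Write a $\Sigma^0_2$-complete set as $Y=\{e:\exists u\forall v\,\rho(e,u,v)\}$, where all quantifiers in $\rho$ are bounded. Using the numeral for $e$, let
\[
\psi_e\;=\;\theta\land\exists u\bigl(\St(u)\land\text{`}N\models\forall v\,\rho(e,u,v)\text{'}\bigr).
\]
If $e\in Y$ with witness $n$, apply Lemma~\ref{lem:measure}(2) to a pair with $M\equiv_n B$. This shows that $\psi_e\in\Sat$. Conversely, if $\psi_e\in\Sat$, then the witness $u$ is a standard number $n$ by Lemma~\ref{lem:measure}(1). For each standard $m$, the sentence $\rho(e,n,m)$ holds in a model of $\mathsf{Q}$. It is therefore true, since $\mathsf{Q}$ decides bounded sentences correctly. So $e\in Y$.

\emph{Case 6.} An elementary substructure of a model of $\delta_\omega$ is again a model of $\delta_\omega$, because the formulas $d_{p,n}$ are first-order. So $\psi\in\Sat$ iff $\delta_\omega\land\psi$ has a model whose domain is $\mathbb{N}$ or an initial segment of it. This is a $\Sigma^1_1$ condition.

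As in the proof of Theorem~\ref{thm:main}(3), the sentence $\theta\land(\St=N)$ holds in some expansion of an equilibrium model, and in all such expansions $N$ is standard. Conjoin to it the statement that a new predicate $R$ is a non-empty subset of $N$, each element of which has a $W_e$-predecessor in $R$. The result is in $\Sat$ iff $W_e$ is not well-founded, which is a $\Sigma^1_1$-complete condition on $e$.

Finally, all the cases occur. Examples are, in order: the constraint $\forall x\forall y\neg\neg(x=y)$; the fact $r(c)$; $\Pi_{\mathrm{path}}$ with the constraint $\forall x\neg\neg r(x)$; $\Pi_{\mathrm{path}}$ with the constraint $\forall x\neg\neg(r(x)\lor c=d)$; $\Pi_{\mathrm{path}}$ itself; and $\Pi_{\mathrm{reach}}$.
\end{zproof}

Only in the first two cases is entailment recursively enumerable. Combining the theorems, we obtain:

\begin{corollary}\label{cor:equiv}
For a coherent program $\Pi$ the following are equivalent: (i) $\Pi$ has first-order interpolants; (ii) $E(\Pi)$ is first-order definable; (iii) $\Pi$ is bounded; (iv) the consequences of $\Pi$ are recursively enumerable.
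\end{corollary}

\section{Literature and Related Work}\label{sec:related}

Interpolation for non-monotonic formalisms was studied by Amir~\cite{Am02}, with classical logic as the base. The notions used here are those of Gabbay, Pearce and Valverde~\cite{GPV10,GPV11}. In~\cite{GPV11} they prove that first-order definability is sufficient for interpolation, and apply this to safe and to tight formulas. Heuer and Wernhard~\cite{HW24} obtain interpolation and definability theorems for the monotonic relation of strong equivalence. A recent survey is~\cite{JKK25}. Infinitary propositional formulas have been used in equilibrium logic for other purposes~\cite{HLPV17}.

The link between boundedness and first-order definability has a long history. See Kolaitis and Papadimitriou~\cite{KP90} for circumscription, and Ajtai and Gurevich~\cite{AG94} for Datalog on finite structures. For normal programs over arbitrary structures the equivalence is due to Y.~Zhang and Zhou~\cite{ZZ10,ZZ17}. H.~Zhang and Y.~Zhang~\cite{ZZ13} prove it for disjunctive programs without negation, and give a sufficient condition when negation is present. These papers count stages of a fixpoint construction, whereas we count ground instances. The equivalence of (ii) and (iii) in Corollary~\ref{cor:equiv} is a counterpart of their results for all programs.

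It is well known that reasoning with stable models over infinite Herbrand universes is $\Pi^1_1$-complete in the worst case~\cite{MNR94,Sc95}. Truszczy\'nski~\cite{Tr11} classifies the complexity of syntactic classes of propositional programs. Theorem~\ref{thm:degrees} differs from both in determining the complexity of each individual program.

The device in Lemma~\ref{lem:measure}, a back-and-forth system indexed by an ordering inside the model, is the one Lindstr\"om~\cite{Li69} used to characterise first-order logic. Lemma~\ref{lem:trees} is a form of the undefinability of well-order, due to Karp~\cite{Ka65} and Lopez-Escobar~\cite{LE66}. Infinitary interpolation is due to Lopez-Escobar~\cite{LE65} and, for admissible fragments, to Barwise~\cite{Ba69}. The idea that interpolation for a logic able to define $\omega$ leads to the hyperarithmetic sentences is also Barwise's~\cite{Ba74}.

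\section{Conclusions}

Over arbitrary domains, definability of the equilibrium models is exactly what a coherent sentence needs in order to have first-order interpolants for all its open-world consequences. When it fails, either countable disjunctions suffice or, after the addition of constraints, no computable rank does. Programs always have hyperarithmetic interpolants. The sizes of their derivations determine which of the three types they belong to and, together with the sizes of their equilibrium models, the exact complexity of reasoning from them.

We have not classified the entailment problems of sentences other than programs, nor the non-computable ranks that their interpolants may require. It would also be useful to know for which syntactic classes of programs, such as guarded ones, the type can be decided.

\end{document}
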